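\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf
A Short Proof of a Stability Condition for\\ Bilevel Linear Model Predictive Control
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
In bilevel linear model predictive control (BiMPC), a leader steers a system in which a follower runs its own linear MPC. Mintz, Cabrera, Pedrasa, and Aswani showed that a Lyapunov constraint makes BiMPC stabilizing and recursively feasible, provided a certain matrix pair is stabilizable and the Lyapunov ellipsoid of the initial state lies in an explicit admissible set. This paper gives a simpler proof under the same hypotheses. Dynamic programming is replaced by one gradient evaluation: With explicit multipliers, the follower's stationarity conditions are the definitions of the matrices in the theorem. The proof gives an exponential rate and covers every feasible choice of the leader, optimal or not. The hypothesis on the initial state holds near the origin when the origin is interior to the constraint sets, and an example shows that local stabilizability can fail otherwise. Lastly, we verify that a feasible BiMPC problem has a minimizer when the terminal set is a polytope.
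\end{abstract}

\section{Introduction}

Model predictive control (MPC) schemes with several controllers differ in who designs each controller and in who moves first \cite{scattolini2009}. In a Stackelberg game \cite{von1952} the leader announces its inputs, and a follower that cannot be redesigned responds optimally. When the follower is a lower-level linear MPC (LoMPC), the leader faces a bilevel linear MPC (BiMPC) problem. Even feasibility of BiMPC is a statement about optimality, since each feasible point must contain a solution of LoMPC.

Mintz, Cabrera, Pedrasa, and Aswani \cite{mintz2016} formulated BiMPC, and their main result \cite[Theorem 1]{mintz2016} is a sufficient condition for stability and recursive feasibility. Their proof fixes a candidate input for the leader and derives the follower's response. It appeals to dynamic programming to reduce LoMPC to a constrained one-stage problem, solves that problem, and discharges the side conditions under which these two steps are valid. It then passes to a minimizer of BiMPC and applies a Lyapunov argument.

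We know of no other proof of that theorem, though later work treats related models. Thirugnanam and Sreenath \cite{thirugnanam2025} let the leader add incentives to the follower's cost. Sun, Xu, and Zhang \cite{sun2021} use the maximum principle to stabilize unconstrained Stackelberg games. Moriyasu, Amo Alonso, and Pavone \cite{moriyasu2026} let the leader choose references for a tracking MPC, and they obtain bilevel-feasible points from unconstrained stationarity of the follower.

This paper verifies the follower's response instead of deriving it. We write down one convex Lagrangian, and each block of its gradient at the candidate vanishes by the definition of one matrix in the theorem. This removes the value functions, the backward induction on them, the one-stage problem, and the side conditions. The stability argument also needs no minimizer of BiMPC.

The ingredients are known. The candidate and the invariant ellipsoid come from \cite{mintz2016}. The multipliers are the costates of the classical sweep method \cite{bryson1975}, which also appear in \cite{sun2021}. A Lagrangian for LoMPC is used in \cite{mintz2016} too, but only for computation. Lyapunov constraints in MPC are studied in \cite{mhaskar2006,xue2013}, and the principle that feasibility can suffice for stability is developed in \cite{scokaert1999}. Our contribution is the shorter argument assembled from them.

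We first recall BiMPC and its synthesis procedure, and then give two examples that clarify the hypotheses. The proof of the theorem is in Sect.~\ref{sec:stab}, and it does not depend on the examples. We close by showing that the leader's minimum is attained when the terminal set is a polytope.

\section{Formulation of BiMPC and Its Synthesis}

\subsection{The Two Optimization Problems}

We keep the notation of \cite{mintz2016}. The state $\xi=(x,y)$ obeys
\begin{equation}
\label{eqn:dyn}
\xi_{n+1} = A\xi_n + B_1u_n + B_2w_n,
\end{equation}
where $u$ is the leader's input, $w$ is the follower's input, and $\nu=(u,w)$. Write $\langle r\rangle=\{0,\ldots,r-1\}$, $[r]=\{1,\ldots,r\}$, and $\|\xi\|_M^2=\xi\T M\xi$. For a horizon $N\geq 1$, collect the variables as $\bxi=(\xi_n)_{n\in[N]}$, $\bu=(u_n)_{n\in\langle N\rangle}$, and $\bw=(w_n)_{n\in\langle N\rangle}$. The sets $\mathcal{X},\mathcal{Y},\mathcal{U},\mathcal{W}$ are compact polytopes containing the origin, and $\mathcal{Y}_\Omega\subseteq\mathcal{Y}$ is a terminal set. In \cite{mintz2016} this set is also robustly invariant, which we will not need.

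Given the current state $\xi_0$, the follower's cost is
\begin{equation}
J(\bxi,\bu,\bw) = \|\xi_N\|_U^2 + \textstyle\sum_{n=0}^{N-1}\big(\|\xi_n\|_V^2 + \nu_n\T W\nu_n\big),
\end{equation}
where $\nu\T W\nu = u\T W_1u + 2u\T\Phi w + w\T W_2w$, and $U,V\succeq0$ and $W_2\succ0$ are symmetric. Thus $J$ is convex in $(\bxi,\bw)$ for each fixed $\bu$. The LoMPC problem is
\begin{equation}
\begin{aligned}
\mathbf{P}_L(\xi_0,\bu) = \min_{\bxi,\bw}\ & J(\bxi,\bu,\bw)\\
\text{s.t. } & \eqref{eqn:dyn},\ y_n\in\mathcal{Y},\ w_n\in\mathcal{W} \text{ for } n\in\langle N\rangle\\
& y_N\in\mathcal{Y}_\Omega
\end{aligned}
\end{equation}
and, for weights $P,Q,R\succeq0$, the BiMPC problem is
\begin{equation}
\begin{aligned}
\mathbf{P}_B(\xi_0) = \min_{\bxi,\bu,\bw}\ & \|\xi_N\|_P^2 + \textstyle\sum_{n=0}^{N-1}\big(\|\xi_n\|_Q^2+\|\nu_n\|_R^2\big)\\
\text{s.t. } & (\bxi,\bw)\in\arg\min\mathbf{P}_L(\xi_0,\bu)\\
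& x_n\in\mathcal{X},\ u_n\in\mathcal{U} \text{ for } n\in\langle N\rangle\\
& x_N\in\mathcal{X},\ h(\xi_0,\bxi)\leq0.
\end{aligned}
\end{equation}
A \emph{closed-loop trajectory} is generated by selecting, at each time $t$, a feasible point of $\mathbf{P}_B(\xi(t))$ and setting $u(t)=u_0$, $w(t)=w_0$, and $\xi(t+1)=\xi_1$. The controller of \cite{mintz2016} is the special case in which a minimizer is always selected.

\subsection{The Synthesis Procedure}

Fix a gain $G$ for the leader. With $\Theta_n=W_2+B_2\T\Lambda_nB_2$ and with $n$ running backward through $\langle N\rangle$, define
\begin{subequations}
\label{eqn:defs}
\begin{align}
\Lambda_N &= U \label{eqn:a}\\
\Psi_n &= -\Theta_{n+1}^{-1}B_2\T\Lambda_{n+1}A \label{eqn:b}\\
\Lambda_n &= V + A\T\Lambda_{n+1}(A+B_2\Psi_n) \label{eqn:c}\\
K &= -\Theta_1^{-1}\big(B_2\T\Lambda_1(A+B_1G)+\Phi\T G\big). \label{eqn:d}
\end{align}
\end{subequations}
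The first three lines are the Riccati recursion of \cite{mintz2016}. The inverses exist because \eqref{eqn:b} turns \eqref{eqn:c} into $\Lambda_n=V+\Psi_n\T W_2\Psi_n+(A+B_2\Psi_n)\T\Lambda_{n+1}(A+B_2\Psi_n)$, so that every $\Lambda_n\succeq0$ and every $\Theta_n\succ0$. Setting $\Gamma=\mathbb{I}-B_2\Theta_1^{-1}B_2\T\Lambda_1$, let
\begin{equation}
\begin{aligned}
Z &= \Gamma A+(\Gamma B_1-B_2\Theta_1^{-1}\Phi\T)G\\
&= A+B_1G+B_2K.
\end{aligned}
\end{equation}
When $Z$ is Schur stable, $H=\sum_{k\geq0}(Z^k)\T Z^k\succeq\mathbb{I}$ is the unique solution of $Z\T HZ-H=-\mathbb{I}$, and the procedure chooses
\begin{equation}
\label{eqn:h}
h(\xi_0,\bxi) = \|\xi_1\|_H^2-\|\xi_0\|_H^2+\|\xi_0\|^2.
\end{equation}

The \emph{candidate} at $\xi_0$ is the trajectory $(\bar{\bxi},\bar{\bu},\bar{\bw})$ of \eqref{eqn:dyn} from $\bar\xi_0=\xi_0$ with inputs
\begin{equation}
\begin{aligned}
(\bar u_0,\bar w_0) &= (G\xi_0,K\xi_0)\\
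(\bar u_n,\bar w_n) &= (0,\Psi_n\bar\xi_n) \text{ for } n\in[N-1].
\end{aligned}
\end{equation}
It is linear in $\xi_0$, with $\bar\xi_1=Z\xi_0$ and $\bar\xi_{n+1}=(A+B_2\Psi_n)\bar\xi_n$ for $n\in[N-1]$. In these terms, the admissible set of \cite{mintz2016} is
\begin{equation}
\label{eqn:Xi}
\begin{aligned}
\Xi=\big\{\xi_0:\ & G\xi_0\in\mathcal{U},\ -K\xi_0\in\mathcal{W}\\
& \bar w_n\in\mathcal{W} \text{ for } n\in[N-1]\\
& \bar\xi_n\in\mathcal{X}\times\mathcal{Y} \text{ for } n\in\langle N\rangle\\
& \bar\xi_N\in\mathcal{X}\times\mathcal{Y}_\Omega\big\}.
\end{aligned}
\end{equation}
The minus sign in $-K\xi_0$ appears to be a misprint in \cite{mintz2016}. We retain it so as to prove the theorem as stated there, and our proof works with either sign.

\section{Constraint Examples}
\label{sec:ex}

Two points in the statement of the theorem need care. Both examples have scalar $x,y,u,w$, with $N=1$, $[B_1\ B_2]=\mathbb{I}$, $V=0$, and $W=\diag(0,1)$. All constraint sets are $[-1,1]$ unless specified, and in both cases $\mathcal{Y}_\Omega$ is robustly invariant under $w\equiv0$.

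\subsection{Feasibility Example}

Take $A=U=\diag(0,1)$, $G=0$, and $\mathcal{W}=[-\frac14,1]$. Then $K=[\,0\ \ {-\frac12}\,]$, $Z=\diag(0,\frac12)$, and $H=\diag(1,\frac43)$, and the state $\xi_0=(0,1)$ lies in $\Xi$. At this state the follower minimizes $(1+w_0)^2+w_0^2$ over $\mathcal{W}$, which gives $w_0=-\frac14$ and $h=u_0^2+\frac{5}{12}>0$. So with the printed sign, membership in $\Xi$ does not make BiMPC feasible. Our proof avoids this step by using the symmetry of the Lyapunov ellipsoid.

\subsection{Stabilizability Example}
\label{sec:boundary}

Take $A=\diag(2,0)$, $U=0$, and $\mathcal{U}=[0,1]$. The gain $G=[\,{-2}\ \ 0\,]$ gives $Z=0$, which is Schur stable. Yet $x(t+1)\geq 2x(t)$ for every admissible input, so no controller brings a state with $x>0$ to the origin. Stabilization on a neighborhood of the origin therefore needs some further hypothesis. It is enough that the origin be interior to the constraint sets, as is used tacitly in \cite[Proposition 1]{mintz2016}.

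\section{Proof of the Sufficient Condition For Stability}
\label{sec:stab}

We need one fact about the follower.

\begin{proposition}
\label{prop:cert}
For every $\xi_0$, the pair $(\bar{\bxi},\bar{\bw})$ minimizes $J(\bxi,\bar{\bu},\bw)$ over all $(\bxi,\bw)$ that satisfy \eqref{eqn:dyn} with $\bu=\bar{\bu}$.
\end{proposition}

\begin{proof}
The function
\begin{multline*}
\mathcal{L}(\bxi,\bw) = \tfrac12J(\bxi,\bar{\bu},\bw)\\
+\sum_{n=0}^{N-1}(\Lambda_{n+1}\bar\xi_{n+1})\T(A\xi_n+B_1\bar u_n+B_2w_n-\xi_{n+1})
\end{multline*}
is convex, and it equals $\frac12J$ wherever \eqref{eqn:dyn} holds. At $(\bar{\bxi},\bar{\bw})$ its partial gradients are, for $n\in[N-1]$,
\begin{align*}
\nabla_{\xi_N}\mathcal{L} &= (U-\Lambda_N)\bar\xi_N\\
\nabla_{w_n}\mathcal{L} &= \big(W_2\Psi_n+B_2\T\Lambda_{n+1}(A+B_2\Psi_n)\big)\bar\xi_n\\
\nabla_{\xi_n}\mathcal{L} &= \big(V+A\T\Lambda_{n+1}(A+B_2\Psi_n)-\Lambda_n\big)\bar\xi_n\\
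\nabla_{w_0}\mathcal{L} &= \big(W_2K+\Phi\T G+B_2\T\Lambda_1(A+B_1G+B_2K)\big)\xi_0.
\end{align*}
These vanish by the four definitions \eqref{eqn:a}--\eqref{eqn:d}, in that order. Hence $(\bar{\bxi},\bar{\bw})$ is a global minimizer of $\mathcal{L}$.
\end{proof}

We can now prove the theorem of \cite{mintz2016}.

\begin{theorem}
\label{thm:main}
Suppose $(\Gamma A,\Gamma B_1-B_2\Theta_1^{-1}\Phi\T)$ is stabilizable. Take any $G$ that makes $Z$ Schur stable, choose $h$ by \eqref{eqn:h}, and let $\alpha=1-1/\lambda_{\max}(H)\in[0,1)$.

(a) If $X=\{\xi:\|\xi\|_H\leq\|\xi_0\|_H\}\subseteq\Xi$, then BiMPC is feasible at every state in $X$. Every closed-loop trajectory that starts in $X$, in particular at $\xi_0$, stays in $X$ and satisfies $\xi(t)\in\mathcal{X}\times\mathcal{Y}$, $u(t)\in\mathcal{U}$, $w(t)\in\mathcal{W}$, and
\begin{equation}
\|\xi(t+1)\|_H^2\leq\alpha\|\xi(t)\|_H^2
\end{equation}
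for all $t\geq0$. Thus BiMPC is recursively feasible and exponentially stabilizing on $X$.

(b) If the origin is interior to $\mathcal{X},\mathcal{Y}_\Omega,\mathcal{U},\mathcal{W}$, then $X\subseteq\Xi$ for all $\xi_0$ in a neighborhood of the origin.
\end{theorem}

\begin{proof}
For (a), let $\eta\in X$ and consider the candidate at $\eta$. Both $\eta$ and $-\eta$ lie in $X\subseteq\Xi$, so $\pm K\eta\in\mathcal{W}$. By \eqref{eqn:Xi} and $0\in\mathcal{U}$, the candidate then meets every set constraint of both levels. It solves LoMPC by Proposition~\ref{prop:cert}, and it has $h=\eta\T(Z\T HZ-H+\mathbb{I})\eta=0$. So $\mathbf{P}_B(\eta)$ is feasible.

Every feasible point of $\mathbf{P}_B(\eta)$ has $u_0\in\mathcal{U}$, $w_0\in\mathcal{W}$, and
\begin{equation*}
\|\xi_1\|_H^2\leq\|\eta\|_H^2-\|\eta\|^2\leq\alpha\|\eta\|_H^2.
\end{equation*}
The next state is therefore again in $X\subseteq\Xi\subseteq\mathcal{X}\times\mathcal{Y}$, and (a) follows by induction on $t$.

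In (b), the set $\Xi$ is a finite intersection of linear preimages of neighborhoods of the origin. Hence it contains a ball about the origin, and so it contains $X$ when $\xi_0$ is small.
\end{proof}

Part (a) contains the synthesis statement of \cite[Theorem 1]{mintz2016}, whose other hypothesis $\xi_0\in\Xi$ follows from $\xi_0\in X$. That theorem also says that BiMPC is stabilizable, without defining the term separately. If this is a summary of the synthesis statement, then it is (a). If it means stabilizable on a neighborhood of the origin, then it is (a) together with (b), and Sect.~\ref{sec:boundary} shows that the hypothesis of (b) cannot be dropped.

\section{Existence of Solutions to BiMPC}

Theorem~\ref{thm:main} applies to whichever feasible points the leader selects. A leader that insists on minimizers needs them to exist, and in \cite{mintz2016} this is inferred from feasibility without further argument. For completeness we prove it when $\mathcal{Y}_\Omega$ is a polytope, as it is in \cite[Sect.~V-A]{mintz2016}. The fact is standard and can be deduced from the theory of parametric quadratic programs \cite{bemporad2002}, as in \cite[Lemma 1]{moriyasu2026}, but a midpoint argument suffices.

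\begin{theorem}
If $\mathcal{Y}_\Omega$ is a polytope, $h$ is given by \eqref{eqn:h}, and $\mathbf{P}_B(\xi_0)$ is feasible, then $\mathbf{P}_B(\xi_0)$ has a minimizer.
\end{theorem}

\begin{proof}
The cost is continuous, the feasible set is bounded, and all constraints other than follower optimality are closed. So it is enough to show that a limit $z=(\bxi,\bu,\bw)$ of feasible points $z^k$ is follower-optimal.

Let $\mathcal{P}$ be the polyhedron of triples that satisfy the constraints of LoMPC at $\xi_0$, described by finitely many inequalities $a\T z\leq b$. Then $z\in\mathcal{P}$. Take any $z+d\in\mathcal{P}$ with the same $\bu$ as $z$. For large $k$ we have $z^k+d/2\in\mathcal{P}$, since an inequality with $a\T d\leq0$ is inherited from $z^k$, while one with $a\T d>0$ is strict at $z+d/2$. Follower optimality of $z^k$ gives $J(z^k)\leq J(z^k+d/2)$. Taking limits and using convexity at fixed $\bu$,
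\begin{equation*}
J(z)\leq J(z+d/2)\leq\tfrac12J(z)+\tfrac12J(z+d).
\end{equation*}
Hence $J(z)\leq J(z+d)$, as required.
\end{proof}

\section{Conclusion}

We reproved the synthesis theorem of \cite{mintz2016} under its original hypotheses, for every finite horizon. One gradient evaluation certifies the follower's response, and the Lyapunov constraint then gives recursive feasibility, constraint satisfaction, and exponential decay for every feasible choice of the leader. We also showed that the theorem applies near the origin when the origin is interior to the constraint sets, and that a feasible BiMPC problem has a minimizer when the terminal set is a polytope.

\end{document}
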